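\documentclass[a4paper,12pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rmk}[thm]{Remark}
\allowdisplaybreaks

\title[Optimal Approximation]{Optimal Approximation of Integral Operators with Transformers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine how well transformers without positional encoding approximate nonlinear integral operators between H\"older spaces. With kernels and inputs in H\"older balls, the best uniform error of a transformer of bounded depth, having $N$ nonzero weights of polynomial size, is of exact order $(N\log N)^{-r}$. For some critical parameters this holds up to further logarithms. The exponent $r$ is the minimum of three explicit terms. For inputs smoother than Lipschitz, it is strictly larger than the optimal exponent for approximating the kernel. We also obtain the metric entropy of this class of operators and, when the kernel is at least as smooth as the inputs, the optimal number of tokens.
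\end{abstract}

\maketitle

\section{Introduction}

The aim of operator learning is to represent maps between spaces of functions by neural networks. Its approximation theory goes back to \cite{CC}. Transformers \cite{Vas} are now widely used for this purpose. Since attention integrates over the tokens, a natural class of targets for them consists of the Urysohn operators
\begin{equation}\label{eq:T}
T_G(u)(x)=\int_{[0,1]^d}G(u(t),x,t)\,dt,\qquad u:[0,1]^d\to\mathbb R^m,\quad x\in[0,1]^{d'}.
\end{equation}

The main theorem of Zappala and Bagherian \cite{ZB} concerns these operators for $m=d=d'=1$, on compact subsets of $C^{k,\alpha}$ with $k\ge1$. Their approximator is a family of transformers without positional encoding, glued by a partition of unity on the space of inputs. The error is averaged over the evaluation points, and the size of the model is not estimated.

Universality for general continuous operators has been obtained for several transformer architectures \cite{Shih,CKLS,FMDHL}. In particular, the theorem of \cite{FHP} implies that a single transformer approximates \eqref{eq:T} uniformly. These results give no rates. Algebraic rates for transformers were recently proved in \cite{YSXCL}, for input classes whose covering numbers grow polynomially. This assumption excludes H\"older balls, on which general Lipschitz operators are subject to exponential lower bounds \cite{LS,Lan}. Matching parameter bounds for ReLU networks appear in \cite{LiuShen}, for operators with fixed finite-dimensional factors.

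The direct way to approximate an integral operator is to approximate its kernel, see for instance \cite{GSY}, and then to average over the tokens, as in \cite{LLS,CKLS}. Consider networks of bounded depth with $N$ nonzero weights of polynomial size. If $G$ has smoothness $s$, the entropy estimates of \cite{KT} show that uniform approximation of the kernel cannot do better than $(N\log N)^{-s/(m+d'+d)}$.

Our main result is the optimal rate for the operator, which is faster. For inputs in the unit ball of $C^{k,\alpha}$, put $\beta=k+\alpha$ and $b=\max\{\beta,1\}$. We prove that the worst-case uniform error of the best single ReLU transformer is of exact order $(N\log N)^{-r}$, where
\begin{equation}\label{eq:intro}
r=\min\left\{\frac{s}{m+d'+d/b},\quad \frac{s+\frac d2\left(1-\frac1b\right)}{m+d'+d},\quad \frac{s+b-1}{m+d'+d}\right\}.
\end{equation}
Each term is the smallest on an open set of parameters. For certain critical parameters, our upper bound loses a power of $\log N$. We have $r>s/(m+d'+d)$ precisely when $k\ge1$, which is the case considered in \cite{ZB}. If $s\ge\beta$ or $\beta\le1$, the same transformer also uses an optimal number $n$ of tokens. For example, in one dimension with $C^{1,1}$ inputs and kernels, the optimal error is of order
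\[
(N\log N)^{-3/4}+n^{-2},
\]
while the exponent for the kernel is $2/3$. With the squared ReLU activation, the error can also be measured in the H\"older norm of any order $\sigma<s$, and $s$ is then replaced by $s-\sigma$ in \eqref{eq:intro}.

The gain comes from cancellation, since a smooth graph cannot follow all the oscillations of a kernel. We round the coarse scales of $G$ at random. We replace its fine scales by functions that need not be close to them, but have nearly the same integrals along every smooth graph. This second step combines the greedy proof of the weak regularity lemma \cite{FK,TTV} with chaining \cite{Dud}, and is modeled on the dual Sudakov inequality \cite{PT}. These tools are classical. To our knowledge, the exponent \eqref{eq:intro} is new, both as an upper and as a lower bound.

Section~\ref{sec:pre} fixes the setting. The upper bound is Theorem~\ref{thm:upper} in Section~\ref{sec:upper}, and the lower bound is Theorem~\ref{thm:lower} in Section~\ref{sec:lower}. Section~\ref{sec:fp} lists what remains open.

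\section{Preliminaries}\label{sec:pre}

\subsection{Notation}
Let $I=[0,1]$. For $\gamma=k+\alpha$, with $k\ge0$ an integer and $0<\alpha\le1$, we write $C^\gamma=C^{k,\alpha}$. Its norm is the maximum, over all components, of the uniform norms of the derivatives of order at most $k$ and the $\alpha$-H\"older seminorms of those of order $k$. The norm of $C^0$ is the uniform norm.

Fix integers $m,d,d'\ge1$ and real numbers $\beta>0$ and $s>\sigma\ge0$. Let $\mathbb B$ be the closed unit ball of $C^\beta(I^d;\mathbb R^m)$, and $\mathcal G$ that of $C^s([-1,1]^m\times I^{d'}\times I^d)$. Other radii and boxes reduce to these by scaling. We set
\begin{gather*}
\tau=s-\sigma,\qquad D=m+d',\qquad b=\max\{\beta,1\},\qquad a=d/b,\qquad q=\max\{2,a\},\\
\theta=\frac{d-a}{q}=\min\Big\{\frac{d-a}2,\ b-1\Big\},\qquad \mu=D+a-q\tau.
\end{gather*}
The exponents in our results are
\[
r=\min\Big\{\frac{\tau}{D+a},\ \frac{\tau+\theta}{D+d}\Big\},\qquad \kappa'=\min\{\beta,\beta\tau\},\qquad \kappa=\min\{\kappa',\tau\}.
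\]
We call the parameters \emph{critical} in three cases: $\beta>1$ and $a=2$; $\beta>1$ and $\mu=0$; $\sigma>0$ and $\tau=b$.

Positive constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on $m,d,d',\beta,s,\sigma$. In Section~\ref{sec:lower} they may also depend on the number $L$ introduced below.

\subsection{B-splines}
Fix an integer $p>\max\{s,\beta\}+2$, and let
\[
\phi(y)=\frac1{(p-1)!}\sum_{i=0}^p(-1)^i\binom pi(y-i)_+^{p-1}.
\]
This function is nonnegative and supported in $[0,p]$, and its integer translates sum to $1$. For $y\in\mathbb R^e$ and $k\in\mathbb Z^e$ we put $\phi(y)=\prod_i\phi(y_i)$ and $\phi_{j,k}(y)=\phi(2^jy-k)$. On a fixed box with integer vertices, sums over $k$ run over the $O(2^{je})$ indices for which $\phi_{j,k}$ does not vanish identically. Since the supports have bounded overlap,
\begin{equation}\label{eq:bern}
\Big\|\sum_kc_k\phi_{j,k}\Big\|_{C^\gamma}\le C2^{j\gamma}\max_k|c_k|,\qquad 0\le\gamma\le p-2.
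\end{equation}
We use the B-spline decomposition of \cite{DP}: for $0<\gamma<p-2$, every $f$ in the unit ball of $C^\gamma$ on the box has a uniformly convergent expansion
\begin{equation}\label{eq:exp}
f=C_0\sum_{j\ge0}2^{-j\gamma}\sum_kc_{j,k}\phi_{j,k},\qquad |c_{j,k}|\le1,
\end{equation}
with $C_0$ independent of $f$.

\subsection{Transformers without positional encoding}
A transformer first applies one affine map to each token, producing vectors $\mathbf z_i$. It then applies a sequence of blocks, each consisting of the two updates
\begin{align*}
\mathbf z_i&\leftarrow\mathbf z_i+\sum_hW^O_h\sum_l\operatorname{softmax}_l\big(\langle W^Q_h\mathbf z_i,W^K_h\mathbf z_l\rangle\big)W^V_h\mathbf z_l,\\
\mathbf z_i&\leftarrow\mathbf z_i+W_2\,\varrho(W_1\mathbf z_i+b_1)+b_2.
\end{align*}
Finally it applies one scalar affine map to each $\mathbf z_i$. As in \cite{Yun}, on which \cite{ZB} relies, there is no layer normalization. The activation is $\varrho(y)=y_+^2$. When $\sigma=0$, all results also hold for $\varrho(y)=y_+$.

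Let $\mathfrak W_L(N)$ be the class of transformers with at most $L$ blocks and at most $N$ nonzero weights (biases included), all bounded in absolute value by $N^L$. The internal dimensions and the numbers of heads are also at most $N$.

Given a list of nodes $\mathbf t=(t_1,\dots,t_n)$ in $I^d$ and arbitrary evaluation points $x_1,\dots,x_n\in I^{d'}$, the tokens are $(u(t_i),t_i,x_i)$. No weight depends on $i$, so the model is permutation equivariant. We denote its outputs by $\mathcal W^i_u(x_1,\dots,x_n)$ and define
\begin{gather*}
\operatorname{err}(G,\mathcal W,\mathbf t)=\sup_{u\in\mathbb B}\ \max_i\ \sup_{(x_l)_{l\ne i}}\big\|T_G(u)-\mathcal W^i_u(x_1,\dots,x_{i-1},\,\cdot\,,x_{i+1},\dots,x_n)\big\|_{C^\sigma},\\
E(N,n)=\inf_{\mathbf t}\ \sup_{G\in\mathcal G}\ \inf_{\mathcal W\in\mathfrak W_L(N)}\operatorname{err}(G,\mathcal W,\mathbf t).
\end{gather*}
The first infimum is over lists of at most $n$ nodes. For $\sigma=0$ the error is uniform over all inputs and all evaluation points.

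\subsection{Circuits}
Define the ramp $\Theta$ by $\Theta(y)=y_+-(y-1)_+$ for ReLU, and by $\Theta(y)=2y_+^2-4(y-\frac12)_+^2+2(y-1)_+^2$ for squared ReLU. In both cases $\Theta$ is nondecreasing, vanishes on $(-\infty,0]$, and equals $1$ on $[1,\infty)$.

A \emph{circuit} is an acyclic network of affine gates, ramps, and \emph{quadratic gates} $y\mapsto y_+^2$. Its \emph{size} is the number of gates and wires. Its \emph{height} is the largest absolute value of a coefficient, or $1$ if that is larger. All circuits below have depth $O(1)$. Since $y^2=y_+^2+(-y)_+^2$ and $4yy'=(y+y')^2-(y-y')^2$, products and the function $\phi$ have circuits of size $O(1)$.

\section{Optimal Approximation for Transformers}\label{sec:upper}

The goal of this section is to bound $E(N,n)$ from above. By \eqref{eq:exp}, each $G\in\mathcal G$ can be written as
\begin{equation}\label{eq:G}
G(z,x,t)=C_0\sum_{j\ge0}2^{-js}\sum_k\phi_{j,k}(x)\,g_{j,k}(z,t).
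\end{equation}
Here $k$ takes $O(2^{jd'})$ values, and each $g_{j,k}$ is a \emph{piece of level $j$}, that is, a function
\[
g(z,t)=\sum_{l,l'}c_{l,l'}\phi_{j,l}(z)\phi_{j,l'}(t),\qquad |c_{l,l'}|\le1.
\]
We first discretize the integral and reduce the problem to circuits. We then give two ways to compress a piece.

By \cite{SZ}, there is a finite set in $I^d$, say of $n_0$ points, over which the average of each polynomial of degree at most $\lceil\beta\rceil$ equals its integral. For $n\ge n_0$ let $P=\lfloor(n/n_0)^{1/d}\rfloor$. Place a scaled copy of this set in each of the $P^d$ grid cubes of side $1/P$. These are our nodes, and $\nu$ denotes their empirical probability measure. It satisfies
\begin{equation}\label{eq:spread}
\nu(Q)\le Ch^d\qquad\text{for every cube $Q$ of side }h\ge1/(2P).
\end{equation}
Let $T_G^\nu$ be the operator \eqref{eq:T} with $d\nu(t)$ in place of $dt$, and put
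\[
\|g\|_\nu=\sup_{u\in\mathbb B}\Big|\int g(u(t),t)\,d\nu(t)\Big|.
\]

\begin{lem}\label{lem:quad}
For $G\in\mathcal G$ and $u\in\mathbb B$ we have $\|T_G(u)-T^\nu_G(u)\|_{C^\sigma}\le CP^{-\kappa}$. If $\sigma>0$ and $\tau=b$, the bound has an additional factor $\log(2P)$.
\end{lem}
\begin{proof}
Taylor's formula on each grid cube gives $|\int f\,dt-\int f\,d\nu|\le CP^{-\beta}\|f\|_{C^\beta}$. For a piece $g$ of level $j$, the function $t\mapsto g(u(t),t)$ is bounded by $1$. Its $C^\beta$ norm is at most $C\|g\|_{C^b}\le C2^{jb}$. By \eqref{eq:bern} and \eqref{eq:G}, the error is at most
\[
C\sum_{j\ge0}2^{-j\tau}\min\{1,2^{jb}P^{-\beta}\}.
\]
Since $\kappa=\min\{\beta,\tau\beta/b\}$, this is $O(P^{-\kappa})$ if $\tau\ne b$, and $O(P^{-\kappa}\log(2P))$ otherwise. If $\sigma=0$ and $s=b$, we apply the first estimate directly to $t\mapsto G(u(t),x,t)$, which is bounded in $C^\beta$.
\end{proof}

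The next lemma uses attention to take an average, as in \cite{CKLS}. Its second part rests on the squaring networks of \cite{Yar,PV}.

\begin{lem}\label{lem:real}
Let $A(z,t)$ (vector valued) and $B(x,y)$ (scalar valued) be computed by circuits of total size $M$, with $Q$ quadratic gates in all. Let $R\ge2$ bound both $M$ and their heights. Consider the values
\[
B\Big(x_i,\int A(u(t),t)\,d\nu(t)\Big),\qquad u\in\mathbb B.
\]
They are the outputs of a squared ReLU transformer with $O(1)$ blocks, whose dimensions and number of nonzero weights are $O(M)$, and whose weights are at most $R^{O(1)}$.

For ReLU and any fixed $\lambda>0$, the same holds up to a uniform error $1/R$, with $M+QR^\lambda$ in place of $M$ and constants depending also on $\lambda$. In both cases only one attention head is nonzero.
\end{lem}
\begin{proof}
Reserve a coordinate of $\mathbf z_i$, initially zero, for each gate. The residual connections preserve the values already computed, so one feedforward update evaluates all gates of a given depth. An affine gate needs two or four neurons, because $y=y_+-(-y)_+=\frac14[(y+1)^2-(y-1)^2]$. A ramp needs at most three. Between the two circuits, a head with $W^Q=W^K=0$ writes the averages of the outputs of $A$ into new coordinates. This proves the first claim.

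For ReLU we must replace the quadratic gates. By induction on the depth, all values are at most $R^{O(1)}$. Likewise, an error $\eta\le R^{-C}$ in each quadratic gate, with $C$ large, changes all values by at most $R^{O(1)}\eta$. After taking a positive part and rescaling, it therefore suffices to approximate $y^2$ on $[0,1]$ within $4^{-k}$, for some $k=O(\log R)$.

Let $\Lambda_i$ be the $i$-th iterate of the tent map. By \cite{Yar}, the function $y-\sum_{i=1}^k4^{-i}\Lambda_i(y)$ achieves this accuracy. Each $\Lambda_i$ is piecewise linear with $2^i$ pieces. For any integer $w\ge1$, it is a composition of at most $w$ maps $\Lambda_{i'}$ with $i'\le\lceil k/w\rceil$. We obtain a network of depth $O(w)$ and size $O(wk2^{k/w})$. This size is $O(R^\lambda)$ for a large constant $w$.
\end{proof}

A weight of polynomial size holds a logarithmic number of bits, and a shared table can decode them. The idea goes back to \cite{Lup}. See \cite{Yar,Nag} for such logarithmic gains in the approximation of functions.

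\begin{lem}\label{lem:table}
Let $0<\eta\le1$, and let $f=\sum_kc_k\phi_{j,k}$ on a fixed box in $\mathbb R^e$, with $c_k\in\eta\mathbb Z\cap[-2,2]$. Then $f$ has a circuit of size at most $C2^{je}\log(2/\eta)/(j+1)$ and height $O(2^j)$, with $O(j+1)$ quadratic gates.
\end{lem}
\begin{proof}
Let $A=|\eta\mathbb Z\cap[-2,2]|\le5/\eta$. Let $w$ be the largest positive integer with $A^{w^e}\le2^{j/2}$, or $w=1$ if there is none. Then
\[
c(j+1)/\log(2/\eta)\le w^e\le j+1.
\]
Split the indices into tiles $w\iota+\{0,\dots,w-1\}^e$ with $\iota\in\mathbb Z^e$, padding with zero coefficients. There are $O(2^{je}/w^e)$ tiles. In the variable $y$ obtained by multiplying the argument of $f$ by $2^j$, the contribution $f_\iota$ of a tile is supported in $U_\iota=w\iota+[0,w+p]^e$.

Sort the tiles into $O(1)$ classes according to $\iota$ modulo $p+6$. Within a class, the $2$-neighborhoods of the $U_\iota$ in the maximum norm are disjoint. It suffices to treat one class.

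For a box $\prod_i[\alpha_i,\alpha_i']$, the function
\[
\Theta\Big(1-e+\sum_{i=1}^e\big[\Theta(y_i-\alpha_i+1)-\Theta(y_i-\alpha_i')\big]\Big)
\]
equals $1$ on the box and vanishes outside its $1$-neighborhood. Let $\zeta_\iota$ and $\zeta_\iota^+$ be these functions for $U_\iota$ and for its $1$-neighborhood, respectively.

Number the $A^{w^e}$ possible patterns of coefficients, and let $Y_\iota$ be the number of the pattern of tile $\iota$. For each $i\in\{0,\dots,w-1\}^e$, a combination $\Gamma_i$ of at most $2^{j/2}$ ramps sends the number of a pattern to its $i$-th entry. (If $w=1$, we instead let $Y_\iota$ be the coefficient itself and $\Gamma_0$ the identity.) Put $Y=\sum_\iota Y_\iota\zeta_\iota^+(y)$ and $o=\sum_\iota w\iota\,\zeta_\iota^+(y)$. Then
\[
\sum_\iota f_\iota(y)=\Big(\sum_\iota\zeta_\iota(y)\Big)\sum_i\Gamma_i(Y)\,\phi(y-o-i).
\]
Indeed, on the $1$-neighborhood of $U_\iota$ the right side is $\zeta_\iota f_\iota=f_\iota$. Outside these neighborhoods both sides vanish. The circuit has size $O(2^{je}/w^e+w^e2^{j/2})$ and $O(w^e)$ quadratic gates, as required.
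\end{proof}

\begin{lem}\label{lem:net}
Let $\beta>1$. For each integer $i\ge0$ there is a set $\mathcal V_i$ of functions $I^d\to\mathbb R^m$, with $\log|\mathcal V_i|\le C2^{ia}$, such that each $u\in\mathbb B$ is within uniform distance $2^{-i}$ of an element of $\mathcal V_i$. Every element has a circuit of size at most $C2^{ia}/(i+1)$ and height $O(2^i)$, with $O((i+1)^2)$ quadratic gates.
\end{lem}
\begin{proof}
Expand each component of $u$ by \eqref{eq:exp} and discard the levels above $J$. At level $j\le J$, round the coefficients to $\eta_j\mathbb Z$, where $\eta_j=2^{-2\beta(J-j)}$. The error is at most $C2^{-J\beta}$. Let $J\ge0$ be the least integer for which this is at most $2^{-i}$. Then $2^{Jd}\asymp2^{ia}$ and $J+1\asymp i+1$.

The logarithm of the number of possible results is at most $C\sum_{j\le J}2^{jd}(J-j+1)\le C2^{Jd}$. Lemma~\ref{lem:table} gives circuits of size at most
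\[
C\sum_{j\le J}2^{jd}\,\frac{J-j+1}{j+1}\le\frac{C2^{Jd}}{J+1},
\]
where we used $J+1\le(j+1)(J-j+1)$. It also gives the other two bounds.
\end{proof}

The next two lemmas share the following setup. Assume $\beta>1$ and fix a level $j$. Let $\mathcal H=L^2(\mathbb Z^m\times I^d)$, for the product of the counting measure and $\nu$. For $v:I^d\to\mathbb R^m$ and a piece $g$ of level $j$, put
\[
\Phi(v)(l,t)=\phi(2^jv(t)-l),\qquad \mathbf g(l,t)=\sum_{l'}c_{l,l'}\phi_{j,l'}(t).
\]
Then $\int g(u(t),t)\,d\nu=\langle\mathbf g,\Phi(u)\rangle$, with $|\mathbf g|\le1$ and $\|\mathbf g\|^2\le C2^{jm}$. Moreover $\|\Phi(v)\|\le1$. The $L^1$ and $L^2$ norms of $\Phi(v)-\Phi(v')$ are at most $C2^j\|v-v'\|_\infty$.

For each $u\in\mathbb B$ and $k\ge0$, fix $u_k\in\mathcal V_{j+k}$ with $\|u-u_k\|_\infty\le2^{-j-k}$. Define the finite sets
\[
\mathcal D_0=\{\Phi(u_0):u\in\mathbb B\},\qquad \mathcal D_k=\{\Phi(u_k)-\Phi(u_{k-1}):u\in\mathbb B\}\quad(k\ge1).
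\]
The elements of $\mathcal D_k$ have norm at most $\rho_k:=C_12^{-k}$, for a suitable constant $C_1$, and $\log(2|\mathcal D_k|)\le C2^{(j+k)a}$. For bounded $Z\in\mathcal H$ and any integer $K\ge0$, telescoping gives
\begin{equation}\label{eq:chain}
\sup_{u\in\mathbb B}|\langle Z,\Phi(u)\rangle|\le\sum_{k=0}^K\max_{f\in\mathcal D_k}|\langle Z,f\rangle|+C2^{-K}\|Z\|_\infty.
\end{equation}
Finally, put $S_K=\sum_{k=0}^K2^{k(a/2-1)}$. Then
\begin{equation}\label{eq:SK}
S_K\le C2^{K(q/2-1)}\quad\text{if }a\ne2,\qquad S_K=K+1\quad\text{if }a=2.
\end{equation}

\begin{lem}\label{lem:round}
Let $\beta>0$, let $g$ be a piece of level $j$ with $2^j\le2P$, and let $0<\eta\le1$. The coefficients of $g$ can be rounded to $\eta\mathbb Z\cap[-2,2]$ so that the resulting function $\tilde g$ satisfies
\[
\|g-\tilde g\|_\nu\le C\eta2^{-j\theta}.
\]
If $\beta>1$ and $a=2$, the bound has an additional factor $j+1$.
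\end{lem}
\begin{proof}
If $\beta\le1$, then $\theta=0$ and rounding to a nearest point works. Let $\beta>1$. Round each coefficient independently to one of its two neighbors in $\eta\mathbb Z$, in such a way that the error $\xi_{l,l'}$ has mean zero. Put $Z(l,t)=\sum_{l'}\xi_{l,l'}\phi_{j,l'}(t)$, so that $|Z|\le\eta$.

For $f\in\mathcal H$ we have $\langle Z,f\rangle=\sum\xi_{l,l'}w_{l,l'}$, where $w_{l,l'}=\int f(l,t)\phi_{j,l'}(t)\,d\nu$. The Cauchy--Schwarz inequality and \eqref{eq:spread} give
\[
\sum_{l,l'}w_{l,l'}^2\le C2^{-jd}\sum_{l,l'}\int f(l,t)^2\phi_{j,l'}(t)\,d\nu\le C2^{-jd}\|f\|^2.
\]
By Hoeffding's inequality and a union bound,
\[
\mathbb E\max_{f\in\mathcal D_k}|\langle Z,f\rangle|\le C\eta\,2^{-jd/2}\,2^{-k}\,2^{(j+k)a/2}.
\]
Thus \eqref{eq:chain} yields $\mathbb E\|g-\tilde g\|_\nu\le C\eta(2^{-j(d-a)/2}S_K+2^{-K})$. Take $K=\lceil j\theta\rceil$. The claim follows from \eqref{eq:SK} and $d-a=q\theta$.
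\end{proof}

A piece of level $j$ has about $2^{j(m+d)}$ coefficients. The following lemma is the central step. It shows that at a fixed accuracy about $2^{j(m+a)}$ parameters suffice.

\begin{lem}\label{lem:greedy}
Let $\beta>1$, let $g$ be a piece of level $j$, and let $0<\delta\le1$. Put
\[
M=2^{j(m+a)}\delta^{-q}/(j+1),
\]
with an additional factor $\log^2(2/\delta)$ if $a=2$. There is a function $\tilde g$ on $[-1,1]^m\times I^d$ with $\|g-\tilde g\|_\nu\le C\delta$, which has a circuit of size $O(M)$ and height $(2^{j+1}/\delta)^{O(1)}$, with $O(2^{-ja/2}M)$ quadratic gates.
\end{lem}
\begin{proof}
Let $K=\lceil\log_2(1/\delta)\rceil$ and $\delta_k=\delta\,2^{k(a/2-1)}/S_K$, so that $\sum_{k\le K}\delta_k=\delta$. The function
\[
\chi(y)=y-\tfrac12\big[(y-1)_+^2-(y-2)_+^2\big]+\tfrac12\big[(-y-1)_+^2-(-y-2)_+^2\big]
\]
is the identity on $[-1,1]$, and satisfies $0\le\chi'\le1$ and $|\chi|\le3/2$. Put $\Psi(y)=\int_0^y\chi$ and
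\[
\mathcal E(F)=\sum_l\int\big(\Psi(F)-\mathbf gF\big)(l,t)\,d\nu(t),\qquad F\in\mathcal H.
\]
For $|\gamma|\le1$, the convex function $\Psi(y)-\gamma y$ attains its minimum $-\gamma^2/2$ at $y=\gamma$. Hence $\mathcal E\ge-\|\mathbf g\|^2/2\ge-C2^{jm}$, while $\mathcal E(0)=0$. Since $\Psi''\le1$,
\[
\mathcal E(F+\lambda f)\le\mathcal E(F)-\lambda\langle\mathbf g-\chi(F),f\rangle+\tfrac12\lambda^2\|f\|^2.
\]

Start with $F=0$. As long as there are $k\le K$ and $f\in\mathcal D_k$ with $|\langle\mathbf g-\chi(F),f\rangle|>\delta_k$, add $\pm\delta_k\rho_k^{-2}f$ to $F$, with the sign of this inner product. Such a step decreases $\mathcal E$ by at least
\[
\delta_k^2/(2\rho_k^2)=c\,\delta^2S_K^{-2}\,2^{ka}.
\]
The procedure therefore stops, at a function $F=\sum_i\lambda_if_i$ with $f_i\in\mathcal D_{k_i}$ and $|\lambda_i|\le C/\delta$. By \eqref{eq:SK},
\begin{equation}\label{eq:budget}
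\sum_i2^{k_ia}\le C2^{jm}S_K^2\delta^{-2}\le C(j+1)2^{-ja}M.
\end{equation}
Define
\[
\tilde g(z,t)=\sum_{l\in\mathbb Z^m}\chi(F(l,t))\,\phi(2^jz-l).
\]
Applying \eqref{eq:chain} to $Z=\mathbf g-\chi(F)$, which is bounded by $5/2$, we get $\|g-\tilde g\|_\nu\le C\delta$.

It remains to compute $\tilde g$. The formula for $f_i(l,t)$ makes sense for $l\in\mathbb R^m$. By Lemma~\ref{lem:net}, it has a circuit with inputs $(l,t)$ of size at most $C2^{k_ia}2^{ja}/(j+1)$. Its number of quadratic gates is at most
\[
C(j+k_i+1)^2\le C2^{k_ia}2^{ja/2}/(j+1).
\]
By \eqref{eq:budget}, $F$ has a circuit within the stated bounds.

Only $O(1)$ copies of this circuit are needed. For $\omega\in\{0,\dots,p\}$, consider the integers $l\equiv\omega\pmod{p+1}$ with $|l|\le2^j+p$. The intervals $[l,l+p]$ are separated by gaps of length one. So there is an affine combination $\ell_\omega$ of $O(2^j)$ ramps that equals $l$ on each $[l,l+p]$. Let $\pi_\omega(y)=\sum_l\phi(y-l)$, summed over the same integers. For $z\in[-1,1]^m$ and $y=2^jz$,
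\[
\tilde g(z,t)=\sum_{\omega\in\{0,\dots,p\}^m}\chi\Big(F\big((\ell_{\omega_1}(y_1),\dots,\ell_{\omega_m}(y_m)),t\big)\Big)\prod_{i=1}^m\pi_{\omega_i}(y_i).
\]
The additional size is $O(2^j)$, which is $O(2^{-ja/2}M)$.
\end{proof}

The upper bound follows by using Lemma~\ref{lem:round} at the coarse levels and Lemma~\ref{lem:greedy} at the fine ones.

\begin{thm}\label{thm:upper}
There is $L_0=L_0(m,d,d',\beta,s,\sigma)$ such that the following holds for $L\ge L_0$ and $N,n\ge2$. If the parameters are not critical, then
\[
E(N,n)\le C\big((N\log N)^{-r}+n^{-\kappa/d}\big).
\]
If they are critical, then $E(N,n)\le C(N^{-r}\log^CN+n^{-\kappa/d}\log^Cn)$. One attention head in the whole transformer suffices.
\end{thm}
\begin{proof}
The zero transformer has error $O(1)$, so we may assume that $N$ and $n$ are large. Suppose first that the parameters are not critical. Let $P^{-\kappa}\le\epsilon\le1/2$. Let $J_0\le J$ be the least integers with
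\[
2^{-J_0(\tau+\theta)}\le\epsilon,\qquad 2^{-J\tau}\le\epsilon.
\]
Both are of order $\log(1/\epsilon)$. Since $\kappa\le\tau$, we have $2^J\le2P$.

We replace each $g_{j,k}$ in \eqref{eq:G} by a function $\tilde g_{j,k}$, and call the resulting kernel $\tilde G$. By \eqref{eq:bern},
\begin{equation}\label{eq:total}
\sup_{u\in\mathbb B}\|T^\nu_G(u)-T^\nu_{\tilde G}(u)\|_{C^\sigma}\le C\sum_{j\ge0}2^{-j\tau}\max_k\|g_{j,k}-\tilde g_{j,k}\|_\nu.
\end{equation}
For $j>J$ we take $\tilde g_{j,k}=0$. These levels contribute $O(\epsilon)$.

For $j\le J_0$ we use Lemma~\ref{lem:round} with $\eta_j=2^{-2(\tau+\theta)(J_0-j)}$. The contribution to \eqref{eq:total} is at most $C\sum_{j\le J_0}2^{-j(\tau+\theta)}\eta_j\le C\epsilon$. By Lemma~\ref{lem:table}, the total size of the circuits is at most
\[
C\sum_{j\le J_0}2^{j(D+d)}\,\frac{J_0-j+1}{j+1}\le\frac{C2^{J_0(D+d)}}{J_0+1}\le\frac{C\epsilon^{-1/r}}{\log(1/\epsilon)}.
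\]

Levels $J_0<j\le J$ exist only if $\beta>1$. Put $j_*=J$ if $\mu>0$, and $j_*=J_0$ otherwise. We apply Lemma~\ref{lem:greedy} at level $j$ with accuracy
\[
\delta=2^{(j-1)\tau}\,\epsilon\,2^{-|\mu||j-j_*|/(2q)}\le1.
\]
Since $\mu\ne0$, these levels contribute $O(\epsilon)$ to \eqref{eq:total}. For all of them $2^{j\mu}=2^{j_*\mu}2^{-|\mu||j-j_*|}$. The total size is therefore at most
\[
\frac{C\epsilon^{-q}}{J_0+1}\sum_{J_0<j\le J}2^{j\mu}\,2^{|\mu||j-j_*|/2}\le\frac{C\epsilon^{-q}2^{j_*\mu}}{\log(1/\epsilon)}\le\frac{C\epsilon^{-1/r}}{\log(1/\epsilon)}.
\]
The last inequality follows from the identities
\[
q+\frac\mu\tau=\frac{D+a}\tau,\qquad q+\frac{\mu}{\tau+\theta}=\frac{D+d}{\tau+\theta}.
\]

We apply Lemma~\ref{lem:real} with $R=\epsilon^{-C}$ and
\[
A=(\tilde g_{j,k})_{j\le J,\,k},\qquad B(x,y)=C_0\sum_{j\le J}2^{-js}\sum_k\phi_{j,k}(x)\,y_{j,k}.
\]
The values in that lemma are $T^\nu_{\tilde G}(u)(x_i)$. The circuit for $B$ has size $O(\epsilon^{-d'/\tau})$, and $d'/\tau<1/r$. The coarse levels use $O(J_02^{J_0d'})$ quadratic gates, and the fine levels use $O(2^{-J_0a/2}\epsilon^{-1/r})$. In all there are $O(\epsilon^{c-1/r})$ quadratic gates. So for a small enough constant $\lambda$, the additional cost for ReLU is $O(\epsilon^{c/2-1/r})$.

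For either activation we obtain a transformer with $O(1)$ blocks and weights bounded by $\epsilon^{-C}$. Its dimensions and number of nonzero weights are at most $C\epsilon^{-1/r}/\log(1/\epsilon)$. By Lemma~\ref{lem:quad}, its error is $O(\epsilon)$. Now choose
\[
\epsilon=\max\{C_2(N\log N)^{-r},\,P^{-\kappa}\}.
\]
For large constants $C_2$ and $L_0$, the transformer belongs to $\mathfrak W_{L_0}(N)$, which proves the bound.

For critical parameters we use the same construction. The additional factors in Lemmas~\ref{lem:quad}, \ref{lem:round} and \ref{lem:greedy}, and the sums over $J_0<j\le J$ when $\mu=0$, multiply the bounds on the error and on the numbers of gates by at most $\log^C(1/\epsilon)$. It then suffices to take $\epsilon=\max\{N^{-r}\log^{C_2}N,\,P^{-\kappa}\}$.
\end{proof}

\begin{rmk}
The rate requires $G\in C^s$, but the qualitative conclusion extends to every continuous kernel, and so to the kernels of \cite{ZB}. Given a bounded subset of $C^{k,\alpha}$, rescale it into $\mathbb B$. Approximate $G$ uniformly by a polynomial, and apply Theorem~\ref{thm:upper} with $\sigma=0$ to a multiple of that polynomial. This gives one ReLU transformer with arbitrarily small uniform error. The averaged errors of \cite{ZB} on $[0,1]$ are bounded by the uniform error, since they sum $n$ integrals over a set of measure at most $n^{-n}$.
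\end{rmk}

\section{Lower Bounds for Integral Operators}\label{sec:lower}

We now show that the rate in $N$ cannot be improved, however the attention layers are used. To do so we construct many well separated operators and compare their number with the covering number of $\mathfrak W_L(N)$.

In this section $h,\ell\le1$ are powers of $2$. A \emph{profile of scale $h$} is a smooth function $H:\mathbb R\times I^d\to\mathbb R$ whose derivatives of each order $0\le i\le\lceil s\rceil$ are bounded by $Ch^{-i}$. We put
\[
\|H\|_*=\sup\Big\{\Big|\int H(v(t),t)\,dt\Big|:\ v:I^d\to\mathbb R,\ \|v\|_{C^\beta}\le1\Big\}.
\]
Fix a smooth function $0\le\zeta\le1$ supported in $(-\frac1{2p},\frac1{2p})$ with $\zeta(0)=1$, and use the same letter for its tensor powers. For a grid cube $Q\subset I^d$ of side $\ell$ and center $t_Q$, put $\zeta_Q(t)=\zeta((t-t_Q)/\ell)$. Fix also a smooth function $\lambda$ supported in $(-\frac12,\frac12)$ with $\lambda(y)=y$ for $|y|\le\frac14$.

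We use the Gilbert--Varshamov argument in the following form. By Hoeffding's inequality, a Hamming ball of radius $M/4$ in $\{\pm1\}^M$ has at most $2^Me^{-M/8}$ points. Hence every set of at least $2^{M-1}$ sign vectors contains a \emph{code}: a set of at least $e^{M/8}/2$ vectors, any two of which differ in at least $M/4$ places.

\begin{lem}\label{lem:packA}
Let $h$ be small and $h\le\ell\le2h^{1/b}$. There are at least $\exp(ch^{-1}\ell^{-d})$ profiles of scale $h$ whose mutual distances in $\|\cdot\|_*$ are at least $c\ell^b/h$.
\end{lem}
\begin{proof}
Let $i$ range over the integers $0\le i<1/(2h)$, and $Q$ over the grid cubes of side $\ell$. For $\omega$ in a code put
\[
H_\omega(z,t)=\sum_{i,Q}\omega_{i,Q}\,\lambda(z/h-i)\,\zeta_Q(t).
\]
If $\omega\ne\omega'$, there is an $i$ such that $\omega_{i,Q}\ne\omega'_{i,Q}$ for at least a quarter of the cubes. Let
\[
v=ih+c\ell^b\sum_Q(\omega_{i,Q}-\omega'_{i,Q})\zeta_Q.
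\]
For small $c$ we have $\|v\|_{C^\beta}\le1$ and $|v/h-i|\le1/4$. Therefore
\[
\int(H_\omega-H_{\omega'})(v(t),t)\,dt=\frac{c\ell^b}h\sum_Q(\omega_{i,Q}-\omega'_{i,Q})^2\int\zeta_Q^2\ \ge\ \frac{c'\ell^b}h.\qedhere
\]
\end{proof}

The two extreme choices of $\ell$ account for the first and third terms of \eqref{eq:intro}. For the second term we vary the slope of the input as well, and use the Fourier slice identity for the Radon transform.

\begin{lem}\label{lem:packB}
Let $\beta>1$ and let $h$ be small. There are at least $\exp(ch^{-1-d})$ profiles of scale $h$ whose mutual distances in $\|\cdot\|_*$ are at least $ch^{(d-a)/2}$.
\end{lem}
\begin{proof}
Choose $\ell\in[h^{1/\beta},2h^{1/\beta})$. As $h$ is small, $\ell\ge4h$. Put $R=8d$. Fix a smooth $\psi\ge0$ on $\mathbb R^{1+d}$ with integral $1$. We take its support in $(-\frac12,\frac12)^{1+d}$, and so close to the origin that $|\widehat\psi|\ge\frac12$ on $[-R-1,R+1]^{1+d}$.

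For each grid cube $Q$ of side $\ell$, let $Q'$ be the concentric cube of side $\ell/2$. Divide $Q'$ into cubes of side $h$, with centers $t_{Q,k}$. For a real vector $\omega$ define
\[
H_{\omega,Q}(z,t)=\sum_{0\le i<1/(2h)}\ \sum_k\omega_{Q,i,k}\,\psi\Big(\frac zh-i,\frac{t-t_{Q,k}}h\Big),\qquad H_\omega=\sum_QH_{\omega,Q}.
\]
The vector $\omega$ has $M=(2h)^{-1-d}$ entries. For sign vectors, $H_\omega$ is a profile of scale $h$.

Let $0<c_0\le1/(2R+2)$ be a small constant, and set
\[
X_\omega(Q,\alpha,w)=\int\big[H_{\omega,Q}(\alpha+w\cdot t+c_0h,t)-H_{\omega,Q}(\alpha+w\cdot t,t)\big]\,dt.
\]
We regard $X_\omega$ as a random variable, with $Q$, $\alpha\in[-\frac12,\frac12]$ and $w\in[0,1/R]^d$ independent and uniform. It is linear in $\omega$. Since $0\le w\cdot t\le1/8$, the defining integral vanishes when $|\alpha|>1/2$.

We first relate $X_\omega$ to $\|H_\omega\|_*$. Let $\tilde\zeta_Q$ be scaled copies of a smooth cutoff, supported in the interior of $Q$ and equal to $1$ on $Q'$. For small $c_0$, all the functions
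\[
v(t)=\alpha+w\cdot t+c_0h\sum_Qe_Q\tilde\zeta_Q(t),\qquad e_Q\in\{0,1\},
\]
satisfy $\|v\|_{C^\beta}\le1$, because $h\le\ell^\beta$. The integral $\int H_\omega(v(t),t)\,dt$ equals $\sum_Qe_QX_\omega(Q,\alpha,w)$ plus a term independent of $(e_Q)$. The difference between its largest and smallest values over $(e_Q)$ is $\sum_Q|X_\omega(Q,\alpha,w)|$. Averaging over $\alpha$ and $w$ gives
\begin{equation}\label{eq:L1}
2\|H_\omega\|_*\ge\ell^{-d}\|X_\omega\|_{L^1}.
\end{equation}

Next we bound the $L^2$ norm from below. The Fourier transform of $X_\omega$ in $\alpha$ is
\[
(e^{2\pi\mathrm ic_0h\xi}-1)\,\widehat H_{\omega,Q}(\xi,-\xi w),
\]
and
\[
\widehat H_{\omega,Q}(\xi,\eta)=h^{1+d}\,\widehat\psi(h\xi,h\eta)\sum_{i,k}\omega_{Q,i,k}\,e^{-2\pi\mathrm i(ih\xi+t_{Q,k}\cdot\eta)}.
\]
Apply Plancherel's theorem and substitute $\eta=-\xi w$. The range of $(\xi,\eta)$ contains the box $U$ defined by $h\xi\in[R,R+1]$ and $-h\eta\in[0,1]^d$. On $U$ we have $|e^{2\pi\mathrm ic_0h\xi}-1|\ge c$, and the Jacobian $\xi^{-d}$ is at least $ch^d$. The exponentials above are orthogonal on $U$, whose volume is $h^{-1-d}$. Thus
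\[
\iint X_\omega(Q,\alpha,w)^2\,d\alpha\,dw\ge ch^d\int_U|\widehat H_{\omega,Q}|^2\ge ch^{2d+1}\sum_{i,k}\omega_{Q,i,k}^2.
\]
Averaging over $Q$, we find
\begin{equation}\label{eq:L2}
\|X_\omega\|_{L^2}^2\ge c(h\ell)^d\,\|\omega\|_2^2/M.
\end{equation}

For fixed $(Q,\alpha,w)$, the linear form $\omega\mapsto X_\omega(Q,\alpha,w)$ has $O((\ell/h)^d)$ nonzero coefficients, since only $O(1)$ values of $i$ contribute for each $k$. Each coefficient is $O(h^d)$, so the sum of their squares is $O((h\ell)^d)$. For uniformly random signs, the fourth moment of this form is therefore $O((h\ell)^{2d})$. By Markov's inequality, at least half of the sign vectors satisfy $\|X_\omega\|_{L^4}\le C(h\ell)^{d/2}$. Choose a code among them.

For distinct $\omega,\omega'$ in this code, put $X=X_{\omega-\omega'}$. Then $\|X\|_{L^4}\le C(h\ell)^{d/2}$, and $\|X\|_{L^2}\ge c(h\ell)^{d/2}$ by \eqref{eq:L2}. H\"older's inequality $\|X\|_{L^2}^3\le\|X\|_{L^1}\|X\|_{L^4}^2$ gives $\|X\|_{L^1}\ge c(h\ell)^{d/2}$. By \eqref{eq:L1},
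\[
\|H_\omega-H_{\omega'}\|_*\ge c(h/\ell)^{d/2}\ge ch^{(d-a)/2}.\qedhere
\]
\end{proof}

The following covering bound is of a standard type.

\begin{lem}\label{lem:cover}
For $N\ge2$ and $0<\eta<1$, the class $\mathfrak W_L(N)$, acting on $n$ tokens with entries in $[-1,1]$, is covered by $(N/\eta)^{CN}$ balls of radius $\eta$ in the uniform norm. The constant does not depend on $n$.
\end{lem}
\begin{proof}
After padding with zeros, all members of the class share one architecture with $O(N^3)$ weights. Attention takes convex combinations, so by induction over the $L$ blocks all intermediate values are at most $N^C$. Softmax is $2$-Lipschitz from $\ell^\infty$ to $\ell^1$ in every dimension. A second induction therefore shows that two members whose weights differ by at most $\delta$ have outputs differing by at most $N^C\delta$. There are at most $N^{CN}$ choices for the positions of the nonzero weights. For each choice, discretize their values in $[-N^L,N^L]$ with step $\eta N^{-C}$.
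\end{proof}

\begin{thm}\label{thm:lower}
For all parameters, critical or not, all $L\ge1$ and all $N,n\ge2$,
\[
E(N,n)\ge c\big((N\log N)^{-r}+n^{-\kappa'/d}\big).
\]
\end{thm}
\begin{proof}
Write $y=(z_2,\dots,z_m,x)$. Let $y_\iota$ be the centers of the $h^{1-D}$ grid cubes of side $h$ in $I^{D-1}$. For any profiles $H_\iota$ of scale $h$, the kernel
\begin{equation}\label{eq:kernel}
G(z,x,t)=c_1h^s\sum_\iota\zeta\Big(\frac{y-y_\iota}h\Big)H_\iota(z_1,t)
\end{equation}
belongs to $\mathcal G$ if $c_1$ is small.

Write $y_\iota=(z'_\iota,x_\iota)$. Let $\Delta_\iota f$ be the $p$-th forward difference of $f$ at $x_\iota$, with step $h/(2p)$ in the first coordinate. Then
\begin{equation}\label{eq:diff}
|\Delta_\iota f|\le Ch^\sigma\|f\|_{C^\sigma},\qquad|\Delta_\iota f|\le2^p\|f\|_\infty.
\end{equation}
If $\|v\|_{C^\beta}\le1$, then $u=(v,z'_\iota)$ belongs to $\mathbb B$. By the choice of the support of $\zeta$,
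\begin{equation}\label{eq:slice}
\Delta_\iota T_G(u)=(-1)^pc_1h^s\int H_\iota(v(t),t)\,dt.
\end{equation}

Let each $H_\iota$ range independently over one of the families constructed above. If $r=\tau/(D+a)$, we use Lemma~\ref{lem:packA} with $\ell\asymp h^{1/b}$, and put $\epsilon=h^\tau$. Otherwise we put $\epsilon=h^{\tau+\theta}$. In that case we use Lemma~\ref{lem:packA} with $\ell=h$ if $\theta=b-1$, and Lemma~\ref{lem:packB} if $\theta<b-1$. We obtain $\exp(ch^{-D-a})$ kernels in the first case and $\exp(ch^{-D-d})$ in the second. So there are at least $\exp(c\epsilon^{-1/r})$ of them, and by \eqref{eq:slice} any two satisfy
\begin{equation}\label{eq:sep}
\sup_{u\in\mathbb B}\max_\iota\big|\Delta_\iota\big(T_G(u)-T_{G'}(u)\big)\big|\ge ch^\sigma\epsilon.
\end{equation}

Fix the nodes. Suppose that each of these kernels has a transformer in $\mathfrak W_L(N)$ with error at most $c_2\epsilon$, where $c_2$ is small. Apply \eqref{eq:diff} and \eqref{eq:sep} to the functions $x\mapsto\mathcal W^1_u(x,0,\dots,0)$. It follows that these transformers have mutual uniform distances at least $ch^\sigma\epsilon\ge c\epsilon^C$. Lemma~\ref{lem:cover} then gives
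\[
\epsilon^{-1/r}\le CN\log(N/\epsilon).
\]
This is false when $\epsilon\le c_3(N\log N)^{-r}$ with $c_3$ small. The available values of $\epsilon$ form a geometric sequence, so $E(N,n)\ge c(N\log N)^{-r}$.

For the second term, choose $\ell$ with $2n\le\ell^{-d}\le2^{d+1}n$. At least half of the grid cubes of side $\ell$ have no node in their interior. Let $v=c\ell^\beta\sum_Q\zeta_Q$, summed over these cubes. The inputs $(v,z'_\iota)$ and $(0,z'_\iota)$ belong to $\mathbb B$ and give the same tokens.

Take $h\ge\ell^\beta$, and $H_\iota(z,t)=\lambda(z/h)$ in \eqref{eq:kernel}. By \eqref{eq:diff} and \eqref{eq:slice}, the images of the two inputs under $T_G$ are at distance at least $ch^{\tau-1}\ell^\beta$ in $C^\sigma$. Every transformer errs by at least half of this on one of them. The choices $h=1$ and $h\asymp\ell^\beta$ give $E(N,n)\ge c\ell^{\kappa'}\ge cn^{-\kappa'/d}$.
\end{proof}

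\begin{cor}\label{cor:exact}
Suppose that the parameters are not critical, and let $L\ge L_0$.
\begin{enumerate}
\item If $n\ge(N\log N)^{rd/\kappa}$, then $E(N,n)\asymp(N\log N)^{-r}$.
\item If $\beta\le\max\{1,\tau\}$, then $E(N,n)\asymp(N\log N)^{-r}+n^{-\kappa/d}$ for all $N,n\ge2$.
\item Let $\sigma=0$. Let $\mathcal N(\epsilon)$ be the covering number of $\{T_G:G\in\mathcal G\}$ for the distance $\sup_{u\in\mathbb B}\|T(u)-T'(u)\|_\infty$. Then $\log\mathcal N(\epsilon)\asymp\epsilon^{-1/r}$ as $\epsilon\to0$.
\end{enumerate}
\end{cor}
\begin{proof}
The first two claims combine Theorems~\ref{thm:upper} and \ref{thm:lower}, since $\kappa=\kappa'$ under the assumption of (2). The lower bound in (3) follows from \eqref{eq:diff} and \eqref{eq:sep}. For the upper bound, use Theorem~\ref{thm:upper} with $N\log N\asymp\epsilon^{-1/r}$ and $n$ large, and then apply Lemma~\ref{lem:cover}.
\end{proof}

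\section{Further perspectives}\label{sec:fp}

The exponent of $N$ is determined above for all parameters, but the power of the logarithm in the critical cases is not. The exponent of $n$ also remains open when $\beta>\max\{1,\tau\}$. In that range a model could interpolate the input between the nodes before integrating. We do not know whether this can be done with the optimal number of weights.

Theorem~\ref{thm:lower} assumes bounded depth and weights of polynomial size. Without these restrictions, Corollary~\ref{cor:exact}(3) still shows that any architecture needs $c\epsilon^{-1/r}$ bits to reach uniform accuracy $\epsilon$. It would be interesting to find the optimal rate when the depth grows and each weight can store more bits.

Finally, the question raised in \cite{ZB} about operators between $L^p$ spaces is not treated here. A quantitative version of it is to find the analogue of \eqref{eq:intro} for Sobolev inputs and singular kernels.

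\end{document}
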